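# A Sharp Logarithmic Bound on Learning Transients in Adaptive Longitudinal Platooning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive platooning designs are commonly certified one vehicle pair at a time, through convergence to a string stable reference model. This work determines how the learning transients add up along $N$ vehicles. We consider indirect model reference adaptation of the powertrain time constant, alone or with concurrent, integral concurrent or composite learning. Let the initial states and the leader acceleration be bounded, and let the initial estimates have relative error at most $\rho<1$. Then, without any excitation, spacing errors and accelerations are bounded independently of $N$. Velocities differ from those obtained with known parameters by $O(\log(2+\min\{N,1/\lambda\}))$, where $\lambda\ge0$ is the learning rate supplied by data stored before the trip. This order is attained when $\rho$ admits a destabilizing initial estimate: if the stored data are weak or absent, initial perturbations of size $e^{-N}$ can cause velocity errors of order $\log N$ behind a leader at constant speed. One integrator in the reference model removes the logarithm.

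**Index Terms**—Longitudinal platooning, string stability, adaptive control, concurrent learning.

## I. Introduction

String stability asks for bounds on a platoon that do not deteriorate with its length [1]. In Cooperative Adaptive Cruise Control (CACC), such bounds follow when the spacing error is decoupled from the motion of the predecessor [2]. Decoupling requires the powertrain time constant, which is uncertain. Adaptive platooning, studied since [3], handles such uncertainty on-line, often by Model Reference Adaptive Control (MRAC) [4], [5].

Wen, Liu, Wang and Baldi [6] reduced adaptive decoupling to the estimation of one parameter. Using Concurrent Learning (CL) [7], they showed that one non-zero stored sample makes the estimate converge. Integral CL [8] and composite versions are given in [9]. These convergence results hold at every platoon length. However, their string stability conclusion concerns the limit $t\to\infty$, when learning is over. Before that, every vehicle disturbs all those behind it, and a pairwise analysis does not say how large the total can be.

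Length-independent velocity bounds have been pursued for funnel controllers [10], [11], and collision avoidance for an adaptive design built on a virtual platoon [12]. These works use different controllers. For the loops in [6], [9], we know of no result on the growth of the transient with the platoon length. The contributions of this work are the following.

- For bounded initial states and leader acceleration, and initial relative estimation errors at most $\rho<1$, the accumulated velocity error is at most logarithmic in the length. Data stored in advance cap it at the logarithm of their inverse strength.
- A matching lower bound holds if some initial estimates may be destabilizing when frozen. It holds for all adaptation gains, even if every vehicle always keeps the best sample it has seen. Thus decoupling and parameter convergence do not imply length-independent velocities.
- Integral action gives a length-independent bound for any bounded initial estimation errors, without stored data.

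Section II states the problem. Sections III and IV prove the upper and lower bounds, Section V gives the integral design, and Section VI concludes.

## II. Control Problem Statement

A leader with velocity $v_0$ and acceleration $a_0$ is followed by the vehicles
$$\dot s_i=v_i,\qquad \dot v_i=a_i,\qquad \tau_i\dot a_i=-a_i+u_i,\qquad i=1,\dots,N,$$
with unknown $\tau_i>0$. Given a headway $h>0$ and a standstill distance $r\ge0$, set
$$d_i=s_{i-1}-s_i,\quad e_i=d_i-r-hv_i,\quad \nu_i=v_{i-1}-v_i,\quad x_i=[e_i\ \nu_i\ a_i]^\top .$$
The controller of [6], with the nominal time constant absorbed in the gains $\theta_1,\theta_2>0$, is
$$u_i=a_i+\hat\tau_i\phi_i,\qquad \phi_i=\bar Kx_i+h^{-1}a_{i-1},\qquad \bar K=[\theta_1\ \ \theta_2\ \ -h^{-1}-h\theta_2].\tag{1}$$
Its reference model, which we start at $\bar x_i(0)=x_i(0)$, is
$$\dot{\bar x}_i=\bar A\bar x_i+\bar Ga_{i-1},\qquad 
\bar A=\begin{bmatrix}0&1&-h\\0&0&-1\\ \theta_1&\theta_2&-h^{-1}-h\theta_2\end{bmatrix},\quad 
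\bar G=\begin{bmatrix}0\\1\\h^{-1}\end{bmatrix}.$$
The matrix $\bar A$ is Hurwitz. Let $\bar A^\top P+P\bar A=-Q<0$ and $\tilde B=[0\ 0\ 1]^\top$. With $\tilde x_i=x_i-\bar x_i=[\tilde e_i\ \tilde\nu_i\ \tilde a_i]^\top$ and $\kappa_i=\hat\tau_i/\tau_i$, we have $\dot a_i=\kappa_i\phi_i$. The adaptive loops of [6], [9], in the error form used in their stability proofs, read
$$\begin{aligned}
\dot{\tilde x}_i&=\bar A\tilde x_i+\tilde Bw_i,\qquad w_i=(\kappa_i-1)\phi_i,\\
\dot\kappa_i&=-g_i\phi_i\tilde B^\top P\tilde x_i-\lambda_i(t)(\kappa_i-1),\qquad g_i=\gamma_1/\tau_i .
\end{aligned}\tag{2}$$
The rate $\lambda_i$ is produced by past data. We take
$$\lambda_i(t)=\lambda_i^0+\gamma_2\sup_{t'\le t}S_i(t')^2,\tag{3}$$
with $\gamma_1,\gamma_2>0$. Here $\lambda_i^0\ge0$ comes from data stored in advance: in [6], a stored sample $\phi$ contributes $\gamma_2\phi^2/\tau_i$. The second term comes from data recorded on the way by one of the following rules, where signals are zero before $t=0$.

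- **R0** (no recording): $S_i=0$. This is MRAC if $\lambda_i^0=0$, and the CL algorithm of [6] if $\lambda_i^0>0$.
- **R1** (CL, best sample kept): $S_i(t)=\tau_i^{-1/2}|\phi_i(t)|$.
- **R2** (integral CL, best sample kept): $S_i(t)=|\int_{t-\Delta}^t\dot a_i|$, with $\Delta>0$.
- **R3** (composite, constant forgetting): $S_i(t)^2=\int_{-\infty}^te^{-k_f(t-t')}(F\dot a_i)(t')^2dt'$, with $k_f>0$ and $F$ a stable first-order low-pass filter.

The *ideal platoon*, marked by $*$, has the same leader and initial states but uses $\hat\tau_i\equiv\tau_i$.

**Assumption 1.** For all $i$ and $t$, it holds that $0<\tau_{\min}\le\tau_i\le\tau_{\max}$, $|\kappa_i(0)-1|\le\rho<1$, $|x_i(0)|\le X$, $|a_0(t)|\le X$ and $0\le\lambda\le\lambda_i^0\le\lambda_{\max}$, where $X>0$.

**Control Problem:** Fix a recording rule. Let $W(N,\lambda)$ be the supremum of $|v_n(t)-v_n^*(t)|$ over $n\le N$, $t\ge0$ and all platoons satisfying Assumption 1.

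1. Determine the order of $W(N,\lambda)$.
2. Modify the design so that the velocity error is bounded independently of $N$, even for $\lambda=0$.

**Remark 1 (Why velocities).** Since $d_n=r+hv_n+e_n$, a uniform bound on spacing errors does not control the distances. If the ideal platoon starts at equilibrium, then $h\dot v_n^*=v_{n-1}^*-v_n^*$, so its velocities stay within the range of the leader's. Hence $W$ measures what learning adds.

Below, $\|\cdot\|_p$ is the $\mathcal L_p$ norm in time, transfer functions act from zero initial conditions, and $1/0=\infty$. Positive constants $c,C$ may change between occurrences. They depend on the design and on $\tau_{\min},\tau_{\max},\rho,X,\lambda_{\max}$, but not on $N$, $\lambda$, time or the vehicle index.

## III. Upper Bound for Adaptive Platooning

The analysis takes three steps.

### A. First Step: Propagation Kernels

Let $\Gamma=1/(1+hs)$ and $q=s^2+h\theta_2s+h\theta_1$. Direct computation gives
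$$(sI-\bar A)^{-1}\bar G=[0\ \ h\Gamma\ \ \Gamma]^\top,\qquad 
\tilde e_i=-\frac hq\,w_i,\qquad \tilde\nu_i=s\Gamma\tilde e_i,\qquad \tilde a_i=-s^2\Gamma\tilde e_i .$$
Thus $b_n=a_n-a_n^*$ obeys $b_n=\Gamma b_{n-1}+\tilde a_n$. Let $G_k$ and $R_k$ be the impulse responses of $\Gamma^k$ and $h\Gamma^k/q$. With $i=n-k+1$,
$$b_n=\sum_{k=1}^n\Gamma^{k-1}\tilde a_i,\qquad v_n-v_n^*=\sum_{k=1}^nR_k'*w_i,\tag{4}$$
and $\Gamma^{k-1}\tilde a_i=-G_k''*\tilde e_i$ for $k\ge3$.

The kernels obey a form of the classical local limit theorem. Let $\psi$ be the centered Gaussian density of variance $h^2$, and let $E_k(t)=(1+|t-hk|/\sqrt k)^{-4}$.

**Lemma 1.** *Consider an integer $m\ge0$ and a function $H(\omega)$ that is bounded together with four derivatives. Let $f_k$ have Fourier transform $(j\omega)^mH(\omega)\Gamma(j\omega)^k$. For $k\ge m+6$,*
$$|f_k(t)|\le Ck^{-(m+1)/2}E_k(t),\tag{5}$$
*with $C$ depending on $h,m,H$. Moreover, $k^{(m+1)/2}f_k(hk+y\sqrt k)\to H(0)\psi^{(m)}(y)$ uniformly in $y$.*

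*Proof.* With $F_k(\xi)=e^{jh\xi\sqrt k}(1+jh\xi/\sqrt k)^{-k}$,
$$k^{(m+1)/2}f_k(hk+y\sqrt k)=\frac1{2\pi}\int(j\xi)^mH(\xi/\sqrt k)F_k(\xi)\,e^{j\xi y}d\xi .$$
We have $F_k'/F_k=-h^2\xi/(1+jh\xi/\sqrt k)$. So the factor multiplying $e^{j\xi y}$ and its first four derivatives are bounded by $C(1+|\xi|)^{m+4}(1+h^2\xi^2/k)^{-k/2}$. This bound decreases with $k$ and is integrable for $k=m+6$. Four integrations by parts give (5). Since $F_k\to e^{-h^2\xi^2/2}$, dominated convergence gives the limit. ∎

Estimate (5) holds for $G_k^{(m)}$ whenever $k>m$, and for $R_k^{(m)}$ whenever $m\le2$, because the finitely many remaining kernels are bounded and decay exponentially. It yields
$$\|f_k\|_1\le Ck^{-m/2},\qquad \|f_k\|_2\le Ck^{-m/2-1/4},\qquad \|f_k\|_\infty\le Ck^{-(m+1)/2}.\tag{6}$$
Splitting the sum at $hk=t/2$ and $hk=2t$ also gives
$$\sum_{k\ge1}k^{-1}E_k(t)\le C(1+t)^{-1/2},\qquad t\ge0.\tag{7}$$

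### B. Second Step: Length-Independent Bounds

Let Assumption 1 hold. The Lyapunov function of [6] satisfies
$$V_i=\tfrac12\tilde x_i^\top P\tilde x_i+\frac{(\kappa_i-1)^2}{2g_i},\qquad 
\dot V_i=-\tfrac12\tilde x_i^\top Q\tilde x_i-\frac{\lambda_i}{g_i}(\kappa_i-1)^2 .\tag{8}$$
By induction on $i$, solutions exist for all $t\ge0$, with $|\kappa_i-1|\le\rho$ and $\|\tilde x_i\|_2+\|\tilde x_i\|_\infty\le C$. From (4) and (6),
$$\|b_n\|_\infty\le C+C\sum_kk^{-5/4}\le C.\tag{9}$$
The ideal acceleration is $a_n^*=\Gamma^na_0+\sum_{i\le n}\Gamma^{n-i}[\tilde B^\top e^{\bar At}x_i(0)]$. It is bounded because $\sum_kG_k(t)=1/h$. By (5)–(7),
$$|\dot a_n^*(t)|\le C\big(n^{-1/2}+(1+t)^{-1/2}\big).\tag{10}$$
It follows that $a_n,\bar x_n,x_n,\phi_n,\dot a_n,u_n$ are uniformly bounded, and so $\lambda\le\lambda_n(t)\le C$. This is the only property of (3) used in this section. It turns (8) into
$$V_i(t)\le C\exp\Big(-c\int_0^t\lambda_i\Big).\tag{11}$$

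Two energy estimates are also needed. First, $\phi_n-\dot a_n^*=\bar K\tilde x_n+\sum_{k=1}^{n-1}s\Gamma^k\tilde a_{n-k}$, and the terms with $k\ge3$ equal $-G_{k+1}'''*\tilde e_{n-k}$. Hence
$$\|\phi_n-\dot a_n^*\|_2\le C+C\sum_kk^{-3/2}\le C.\tag{12}$$
Second, let $D=\min\{t,1/\lambda\}$. By (11), $\|\tilde e_i\|_{\mathcal L_1(0,t)}\le CD$. Using Young's inequality in both possible ways in (4),
$$\|b_n\|_{\mathcal L_2(0,t)}\le C+C\sum_{k\le n}\min\{k^{-1},Dk^{-5/4}\}\le C\log(2+\min\{n,t,1/\lambda\}).\tag{13}$$
Combining (10) and (13) on dyadic time intervals gives $\|\dot a_n^*b_n\|_2\le C$. Together with (9) and (12),
$$\|\phi_nb_n\|_2\le C.\tag{14}$$

### C. Third Step: Accumulation of Velocity Errors

The energy bound on $\tilde e_i$ alone would give a velocity error of order $\sum_{k\le n}k^{-3/4}\asymp n^{1/4}$. A better bound holds because the parameter error multiplies a derivative. With $\delta_i=1-1/\kappa_i$,
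$$w_i=\delta_i\dot a_i=\delta_i\dot a_i^*+\frac{d}{dt}(\delta_ib_i)+\mu_i,\qquad \mu_i=-\dot\delta_ib_i .$$
Since $b_i(0)=R_k'(0)=0$, equation (4) becomes
$$v_n-v_n^*=\sum_kR_k'*(\delta_i\dot a_i^*)+\sum_kR_k''*(\delta_ib_i)+\sum_kR_k'*\mu_i .\tag{15}$$

**Theorem 1.** *Consider the platoon (1)–(3) with any of the rules R0–R3, under Assumption 1. For all $n$ and $t$, it holds that $|x_n(t)|+|u_n(t)|\le C$ and*
$$|v_n(t)-v_n^*(t)|+|d_n(t)-d_n^*(t)|\le C\log\big(2+\min\{n,1/\lambda\}\big).$$

*Proof.* The first claim was shown in the second step. As $d_n-d_n^*=\tilde e_n+h(v_n-v_n^*)$, it remains to bound (15). Note that $\kappa_i\ge1-\rho$, so $|\delta_i|\le C$ and $|\dot\delta_i|\le C|\dot\kappa_i|$.

By (5)–(7) and (10), the first sum in (15) is at most
$$C\sum_{k\le n}k^{-1/2}(n-k+1)^{-1/2}+C\int_0^t(1+t-t')^{-1/2}(1+t')^{-1/2}dt'\le C .$$
The second is at most $C\sum_kk^{-5/4}\|b_i\|_2$, which has the claimed order by (13).

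For the third, (2) and (9) give $|\mu_i|\le C|\tilde x_i||\phi_ib_i|+C\lambda_i|\kappa_i-1|$. By (8), $\int_t^\infty|\tilde x_i|^2\le CV_i(t)$. Hence (11) and (14) imply
$$\|\mu_i\|_{\mathcal L_1(t,\infty)}\le Ce^{-c\lambda t}.\tag{16}$$
Since $\|R_k'\|_\infty\le C/k$, the third sum is at most $C\log(2+n)$.

If $\lambda>0$, every interval $I\subset[0,\infty)$ of length at most $1/\lambda$ satisfies
$$\sum_k\sup_I|R_k'|\le C\log(2+1/\lambda).$$
Indeed, at most $1+1/(h\lambda)$ indices have $hk\in I$, and each contributes at most $C/k$. For the other indices, $E_k$ is largest at an endpoint of $I$, so (7) applies. Now cut time into intervals of length $1/\lambda$. By (16), the $\mathcal L_1$ norms of $\mu_i$ on these intervals have a geometrically decaying bound that is uniform in $i$. The third sum is therefore also at most $C\log(2+1/\lambda)$. ∎

## IV. Lower Bound With Concurrent Learning

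With a frozen ratio $\kappa>0$, a vehicle has the system matrix $A_\kappa=\bar A+(\kappa-1)\tilde B\bar K$. Its characteristic polynomial is
$$s^3+\kappa\big[(h^{-1}+h\theta_2)s^2+(\theta_2+h\theta_1)s+\theta_1\big].$$
By the Routh test, $A_\kappa$ is Hurwitz exactly when
$$\kappa>\kappa_c:=\frac{\theta_1}{(h^{-1}+h\theta_2)(\theta_2+h\theta_1)}\in(0,1).$$
For $0<\kappa<\kappa_c$, it has two unstable eigenvalues and none on the imaginary axis.

Fix $\tau>0$, $g=\gamma_1/\tau$ and $\kappa_0\in(0,\kappa_c)$; constants may now depend on them. A vehicle is *mistuned* if $\tau_i=\tau$ and $\kappa_i(0)=\kappa_0$. It is *tuned* if $\kappa_i(0)=1$, in which case $V_i\equiv0$.

A mistuned vehicle can stay almost at equilibrium for a long time and then learn in a burst. Bursts and destabilizing equilibria are classical in adaptive control [13], [14]. One burst has bounded size. We show that many bursts can be timed so that their effects add up.

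### A. First Step: A Single Burst

Drop the index, and denote the predecessor's acceleration by $a_p$. Let $L=[0\ h\ 1]^\top$ and $z=x-La_p$. Since $\bar AL+\bar G=0$ and $\bar KL=-1/h$, we get $\phi=\bar Kz$ and
$$\dot z=A_\kappa z-L\dot a_p,\qquad \dot{\tilde x}=\bar A\tilde x+(\kappa-1)\tilde B\phi,\qquad 
\dot\kappa=-g\phi\tilde B^\top P\tilde x-\lambda(t)(\kappa-1).\tag{17}$$
These equations are invariant under a sign change of $(z,\tilde x,a_p)$.

Let $\Pi_s,\Pi_u$ be the stable and unstable projections of $A_{\kappa_0}$. Choose $\beta>0$ such that the eigenvalues of $A_{\kappa_0}$ and $\bar A$ have real parts larger than $2\beta$ in modulus. Consider $\dot z=A_{\kappa_0}z+f$ on an interval, with $\Pi_sz=0$ at the left end and $\Pi_uz=z_u$ at the right end $t_0$. Uniformly in the interval,
$$|z(t)|\le Ce^{-2\beta(t_0-t)}|z_u|+C\int e^{-2\beta|t-t'|}|f(t')|dt'.\tag{18}$$
For every rule, $\sup_{t'\le t}S(t')$ is a seminorm of the past of $\Phi=(\phi,\kappa\phi)$, bounded by a multiple of the supremum norm. Two trajectories with the same $\lambda^0$ thus satisfy
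$$|\lambda^{(1)}(t)-\lambda^{(2)}(t)|\le C\sup_{t'\le t}\big(|\Phi^{(1)}|+|\Phi^{(2)}|\big)\,\sup_{t'\le t}|\Phi^{(1)}-\Phi^{(2)}|.\tag{19}$$

**Lemma 2.** *Consider (17) on the whole time axis, with $a_p=0$, $\lambda^0=0$ and recording over the entire past. For rule R0, let $\kappa_0$ be sufficiently close to $\kappa_c$. There is a solution $z=\tilde x=x^\circ$, $\kappa=\kappa^\circ$ such that*

1. *$x^\circ$ and $\dot\kappa^\circ$ decay exponentially as $t\to\pm\infty$, and the acceleration $a^\circ$ is not identically zero;*
2. *$\kappa^\circ(-\infty)=\kappa_0$ and $\kappa_\infty:=\kappa^\circ(+\infty)>\kappa_c$.*

*For R1–R3, the rate $\lambda^\circ(t)$ is eventually positive and $\kappa_\infty=1$.*

*Proof.* Set $z=\tilde x=x$. On $(-\infty,0]$, prescribe $\kappa(-\infty)=\kappa_0$ and a small $\Pi_ux(0)\ne0$. Use the norm $\sup e^{-\beta t}|x|+\|\dot\kappa\|_1$. The forcing $(\kappa-\kappa_0)\tilde B\bar Kx$ and the right-hand side for $\dot\kappa$ are of second order. By (18) and (19), the integral equations are a contraction on a small ball. The solution extends to all times by (8). It has $a^\circ\not\equiv0$, since otherwise $\nu$ and $e$ would vanish too.

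For R1–R3, $S\equiv0$ would make $a^\circ$ constant or periodic, and hence zero. So the nondecreasing rate $\lambda^\circ$ becomes positive, and $V$ then decays exponentially.

For R0, (8) gives $x,\dot x\in\mathcal L_2$ and $\dot\kappa\in\mathcal L_1$. Hence $x\to0$ and $\kappa_\infty$ exists. Suppose that $\kappa_\infty\le\kappa_c$. Then (8) gives
$$\|\dot\kappa\|_1\le C\|x\|_2^2\le C(\kappa_c-\kappa_0),$$
where the constants in this argument are uniform for $\kappa_0$ near $\kappa_c$. Thus $\kappa(t)$ stays near $\kappa_c$. There, $A_\kappa$ has simple eigenvalues $\vartheta,\bar\vartheta,-\varsigma$, with $\varsigma>|\operatorname{Re}\vartheta|$. In smooth diagonalizing coordinates,
$$\dot\xi_1=\vartheta(\kappa)\xi_1+O(|\dot\kappa||x|),\qquad \dot\xi_2=-\varsigma(\kappa)\xi_2+O(|\dot\kappa||x|).$$
At a time $t_1$ where $|x|$ is largest, $|\xi_2(t_1)|\le C\|\dot\kappa\|_1|x(t_1)|$. So $|\xi_2/\xi_1|\le1/2$ at $t_1$. While this ratio is at most one, its growth rate is at most $C|\dot\kappa|$. It therefore stays below one, and
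$$\frac d{dt}\log|\xi_1|\ge-C(\kappa-\kappa_c)_+-C|\dot\kappa|,\qquad t\ge t_1 .$$
Moreover, $V(t)\ge V(\infty)\ge(1-\kappa_c)^2/(2g)$ implies $(\kappa-\kappa_c)_+\le C|x|^2$. The right-hand side above is thus integrable, which contradicts $x\to0$. Hence $A_{\kappa_\infty}$ is Hurwitz, and the decay is exponential. ∎

The R0 case is an instance of Hopf bifurcation from a line of equilibria [15].

### B. Second Step: Scheduling a Burst

For signals on $[0,\infty)$, define
$$\|f\|_{[t_0]}=\sup_t\varpi_{t_0}(t)|f(t)|+\|f\|_2,\qquad \varpi_{t_0}(t)=\big(1+(t_0-t)_+\big)^{3/4}.$$
The weight makes early signals too weak to cause much learning, even if they are recorded. We translate the burst in time, once and for all, so that it is as small on $(-\infty,0]$ as the next proof requires.

**Lemma 3.** *Consider a mistuned vehicle with $a_p(0)=0$, a sign $\sigma=\pm1$, and times $1\le t_0\le T$. Let $\lambda^0$ be switched off after $T$. There are constants $\eta_0,C$ such that, if*
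$$\eta:=\|\dot a_p\|_{[t_0]}+\lambda^0T+1/t_0\le\eta_0,$$
*then some initial state $x(0)$ yields*
$$\|\tilde x-\sigma x^\circ(\cdot-t_0)\|_{[t_0]}+\|\dot\kappa-\dot\kappa^\circ(\cdot-t_0)\|_1\le C\eta,\tag{20}$$
$$|x(0)|+\sup_te^{-\beta t}|\dot a|\le C\big(e^{-\beta t_0}+\sup_te^{-\beta t}|\dot a_p|\big).\tag{21}$$

*Proof.* By symmetry, take $\sigma=1$.

*Before $t_0$.* Solve (17) on $[0,t_0]$ with
$$\Pi_sz(0)=0,\qquad \Pi_uz(t_0)=\Pi_ux^\circ(0),\qquad \tilde x(0)=0,\qquad \kappa(0)=\kappa_0 .$$
Use the norm $\sup\varpi_{t_0}(|z|+|\tilde x|)+\|\kappa-\kappa_0\|_\infty+\|\dot\kappa\|_1$. Define a map as follows. Solve the linear equations for $z$, and then for $\tilde x$, with $\kappa$ frozen at $\kappa_0$, treating $(\kappa-\kappa_0)\tilde B\phi$ and $L\dot a_p$ as forcing. Obtain the new $\kappa$ by integrating its right-hand side.

By (18), the linear solution operators are bounded in the weighted norm, uniformly in $t_0$. The weight is nonincreasing and $\int_0^{t_0}\varpi_{t_0}^{-2}\le2$. With (19), the map therefore has Lipschitz constant at most $C(\varepsilon+\lambda^0T)$ on the ball of radius $\varepsilon$ about $(0,0,\kappa_0)$. It moves the center by at most $C(|x^\circ(0)|+\eta)$. Choose $\varepsilon$ small, then the translation of the burst, then $\eta_0$. The map becomes a contraction of a ball that contains the shifted burst.

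The shifted burst is a fixed point up to an error $O(\eta)$. Indeed, $\dot a_p$ and $\lambda^0$ contribute $O(\eta)$. The mismatch at $t=0$ and the burst's history before $t=0$ contribute terms exponentially small in $t_0$. The true fixed point is thus within $C\eta$ of the burst. We take $x(0)=z(0)$, which is $O(\eta)$. Since $z-\tilde x$ solves a stable linear equation driven by $\dot a_p$,
$$\|z-\tilde x\|_\infty\le C\eta\quad\text{on }[0,\infty).\tag{22}$$

Now apply (18) on $[0,t_0]$ with the weight $e^{-\beta t}$, and absorb the small term $(\kappa-\kappa_0)\tilde B\bar Kz$. This bounds $e^{-\beta t}|z|$ by the right-hand side of (21). The same bound holds after $t_0$, because $z$ is bounded by (8) and (22). As $\dot a=\kappa\bar Kz$, this proves (21).

*After $t_0$.* On $[t_0,t_0+T_1]$, with $T_1$ a large fixed number, Gronwall's inequality and (19) keep the distance from the burst $O(\eta)$.

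For R0, repeat the contraction on $[t_0+T_1,\infty)$ about $(0,0,\kappa_\infty)$, with the norm $\|\cdot\|_\infty+\|\cdot\|_2$ for $z$ and $\tilde x$. All conditions are now imposed at the left end, since $A_{\kappa_\infty}$ is Hurwitz. The burst is again a fixed point up to $O(\eta)$, which proves (20).

For R1–R3, choose $T_1$ with $\lambda^\circ(T_1)>0$. For small $\eta_0$, both trajectories have $\lambda(t)\ge c$ after $t_0+T_1$. The vector $Y=(\tilde x,\kappa-1)$ solves the linear system (2), whose matrix is affine in $(\phi,\lambda)$. By (8), this system contracts exponentially in the norm $V^{1/2}$. Let $Z$ be the distance in this norm between $Y$ and its burst counterpart. The latter decays exponentially, so (19) and (22) give
$$\dot Z\le-cZ+Ce^{-c(t-t_0)}\Big(\eta+\sup_{t'\le t}Z(t')\Big).$$
Gronwall's inequality first gives $Z\le C\eta$, and then $Z\le C\eta e^{-c'(t-t_0)}$ for some $c'>0$. By (2), the difference of the derivatives obeys a bound of the same form. This proves (20). ∎

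### C. Third Step: Adding Up the Bursts

**Theorem 2.** *Consider the platoon (1)–(3) with any of the rules R0–R3 and any admissible gains, behind a leader with constant velocity $v_0$. Let $\kappa_0\in(0,\kappa_c)$, sufficiently close to $\kappa_c$ in the case of R0. There are $c,C,N_0$ with the following property. For every $N\ge N_0$ and all rates $\lambda_i^0\in[0,c/N]$, some arrangement of tuned and mistuned vehicles, with initial states $|x_i(0)|\le e^{-N}$, satisfies*
$$v_N(T)\le v_0-c\log N,\qquad d_N(T)=r+hv_N(T)$$
*at a time $T\le CN$. The opposite initial states give $v_N(T)\ge v_0+c\log N$.*

*Proof.* We construct the positive excursion; the negative one follows by symmetry. Switching off $\lambda_i^0$ after $T$ changes nothing up to $T$, and the estimates of Section III remain valid with $\lambda=0$. Parameters $\ell$, $M$, $N$ will be chosen large in this order. Constants are independent of them unless a subscript indicates otherwise.

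Mistuned vehicles are used in pairs. The first creates a slow acceleration pulse, and the second learns while that pulse passes.

*1) The pulse.* The Fourier transform of $a^\circ$ is analytic and non-zero. It equals $(j\omega)^mH(\omega)$ for some $m$, with $H$ as in Lemma 1 and $H(0)\ne0$. Fix $y^\circ$ with $\psi^{(m)}(y^\circ)\ne0$. Put $p=G_\ell*a^\circ$ and $t^\circ=h\ell+y^\circ\sqrt\ell$. Replacing the burst by its negative if necessary, Lemma 1 gives, for large $\ell$,
$$\alpha:=p(t^\circ)\asymp\ell^{-(m+1)/2},\qquad \|\dot p\|_{[t^\circ]}\le C\ell^{-(m+2)/2}\ell^{3/8}\le C\ell^{-1/8}\alpha,\tag{23}$$
where $\alpha>0$ and the norm is taken over the whole axis.

*2) The arrangement.* Write $k_i=N-i+1$ and $T=C_1N$, with $C_1$ fixed below. For every multiple $k$ of $M$ in $[2\sqrt N,N]$, use the following pair.

- The first mistuned vehicle $i$ has $k_i=k$, sign $\sigma_i=1$ and burst time $t_i=T-hk-h\sqrt k$.
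- The second has index $i+\ell+1$, sign $-1$ and burst time $t_i+t^\circ$.

All other vehicles are tuned and start at $x_i(0)=0$. For large $N$, every mistuned vehicle has
$$k_i\ge\sqrt N,\qquad T-t_i=hk_i+h\sqrt{k_i}+O_\ell(1),\qquad T-3hN\le t_i\le T.\tag{24}$$
We select the initial states from front to back by Lemma 3. Parts 3) and 4) below are proved together by induction on the index.

*3) The initial states are small.* Let $I_i=|x_i(0)|+\sup e^{-\beta t}|\dot a_i|$, with $I_0=0$. Then
$$I_i\le C\big(e^{-\beta(T-3hN)}+I_{i-1}\big).$$
For mistuned vehicles this is (21), and for tuned ones it follows from $a_i=\Gamma a_{i-1}$. A large constant $C_1$ thus gives $I_i\le e^{-N}$ for all $i\le N$. Consequently,
$$\|v_i^*-v_0\|_\infty+\|\dot a_i^*\|_{[T]}\le CN^2e^{-N}.\tag{25}$$

*4) Lemma 3 applies.* Let $i$ be mistuned, and let $l=i-d$ belong to an earlier pair, so that $d\ge M/2$. Vehicle $l$ contributes $-G_d''*\tilde e_l$ to $b_{i-1}$, and $\|\tilde e_l\|_{[t_l]}\le C$ by (20). For large $M$, (24) gives $t_i\le t_l+hd+2h\sqrt d$. Hence
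$$\varpi_{t_i}(t)\le\varpi_{t_l}(t-t')+\big(|t'-hd|+2h\sqrt d\big)^{3/4}.$$
Insert this in the convolution, using the weighted supremum of $\tilde e_l$ for the first term and its $\mathcal L_2$ norm for the second. By (5),
$$\|G_d'''*\tilde e_l\|_{[t_i]}\le C\big(d^{-3/2}+d^{3/8-7/4}\big)\le Cd^{-5/4}.$$
Also $\|G_d''*\tilde e_l\|_\infty\le Cd^{-5/4}$. All earlier pairs together therefore contribute $O(M^{-1/4})$ to $\|b_{i-1}\|_\infty$ and to $\|\dot b_{i-1}\|_{[t_i]}$.

Take $c$ so small that $\lambda_i^0T\le M^{-1/4}$, and let $N$ be large. With (25), the first vehicle of a pair has
$$\eta_i=O(M^{-1/4}),\qquad b_{i-1}(t_i)=O(M^{-1/4}).\tag{26}$$
The second also receives $G_\ell*\tilde a_{i-\ell-1}$ from its partner. By (20) and (23), it has
$$\eta_i=O(\ell^{-1/8}\alpha)+O_\ell(M^{-1/4}),\qquad b_{i-1}(t_i)=\alpha+O(M^{-1/4}).\tag{27}$$
In both cases $\eta_i\le\eta_0$ for large $\ell$ and $M$, which closes the induction.

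*5) The effect on the last vehicle.* Use (15) with $n=N$. Only mistuned vehicles contribute. The first sum is $O(1)$, as in Theorem 1. The second is at most $C\log N\sum_{k\ge\sqrt N}k^{-5/4}=O(1)$.

For the third, recall that $b_i=\Gamma b_{i-1}+\tilde a_i$ and note that
$$|(\Gamma b_{i-1})(t)-b_{i-1}(t_i)|\le(h+|t-t_i|)\|\dot b_{i-1}\|_\infty\le C(h+|t-t_i|)\eta_i .$$
Put $\delta^\circ=1-1/\kappa^\circ$. By (9), (20) and the exponential decay of $\dot\delta^\circ$,
$$\big\|\mu_i+\dot\delta^\circ(\cdot-t_i)\big[\sigma_ia^\circ(\cdot-t_i)+b_{i-1}(t_i)\big]\big\|_1\le C\eta_i .$$
By Lemma 1 and (24), $k_iR_{k_i}'(T-t_i-t')$ is uniformly bounded. For each fixed $t'$, it tends to $\psi'(h)/\theta_1=:-c_0<0$ as $N\to\infty$, uniformly over the mistuned vehicles. Dominated convergence gives
$$k_i(R_{k_i}'*\mu_i)(T)=c_0\Big(\sigma_i\int_{\mathbb R}\dot\delta^\circ a^\circ+J\,b_{i-1}(t_i)\Big)+O(\eta_i)+o(1),$$
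where $J=\int_{\mathbb R}\dot\delta^\circ=1/\kappa_0-1/\kappa_\infty>0$.

Within a pair, the signs are opposite and the ratio of the two values of $k_i$ tends to one. The integrals therefore cancel. By (26) and (27), the pair at $k$ contributes
$$\frac1k\Big(c_0J\alpha+O(\ell^{-1/8}\alpha)+O_\ell(M^{-1/4})+o(1)\Big).$$
This is at least $c_0J\alpha/(2k)$ once $\ell$, then $M$, then $N$ are large. Summing over the multiples of $M$ in $[2\sqrt N,N]$ and using (25) gives $v_N(T)-v_0\ge c\log N$. Finally, vehicle $N$ is tuned and starts at $x_N(0)=0$, so $e_N\equiv0$. ∎

**Corollary 1.** *Consider any of the rules R0–R3, and let $1-\kappa_c<\rho<1$. Whenever $\min\{N,1/\lambda\}$ is sufficiently large,*
$$c\log\min\{N,1/\lambda\}\le W(N,\lambda)\le C\log\min\{N,1/\lambda\}.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, choose $\kappa_0\in[1-\rho,\kappa_c)$ near $\kappa_c$ and $\lambda_i^0=\lambda$. Apply Theorem 2 and (25) to the first $\min\{N,\lfloor c/\lambda\rfloor\}$ vehicles. ∎

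**Remark 2 (Value of a stored sample).** Any non-zero sample gives parameter convergence [6], including in the platoons of Theorem 2. For the platoon transient, its size and timing matter. In the setting of Corollary 1, a small sample $\phi$ stored in advance by every vehicle limits the worst error, over all lengths, to order $\log(1/|\phi|)$. Recording on the way by R1–R3 does not improve this order.

**Remark 3 (Scope of Theorem 2).** For large $N$, the last vehicle can exceed any given speed or be brought to a stop. As the model permits reversing, its distance can also become negative. The gains of [6] correspond to $\theta_1=\theta_2=2$ and $h=0.72$, so $\kappa_c\approx0.206$. The time constants used there include $0.05$ and $0.3$. With a common initial estimate $0.05$, these are tuned and mistuned vehicles with $\kappa_0=1/6$, which Theorem 2 covers for R1–R3. The result is a worst-case statement. The initial states are finely chosen, and $c$ may be small.

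## V. Integral Design for Platooning

The lower bound arises because a learning vehicle leaves a spacing error with non-zero time integral. Its effect on the velocity $k$ vehicles later decays only like $1/k$. This suggests including the integral among the states that the Lyapunov function controls. Integral action is known to help string stability in non-adaptive platoons [16].

Let $\dot\zeta_i=e_i$ with $\zeta_i(0)=0$, and replace (1) by
$$u_i=a_i+\hat\tau_i\phi_i,\qquad \phi_i=\theta_0\zeta_i+\bar Kx_i+h^{-1}a_{i-1},\qquad 0<\theta_0<h\theta_1\theta_2 .\tag{28}$$
Augment the reference model and the ideal platoon in the same way. The new reference matrix has the Hurwitz characteristic polynomial $(s+h^{-1})(s^3+h\theta_2s^2+h\theta_1s+h\theta_0)$. The adaptive law is still (2), with $P$, $Q$ and $\tilde B$ now of dimension four.

**Theorem 3.** *Consider the platoon with controller (28), a bounded leader acceleration, arbitrary initial states and estimates, and any locally bounded rates $\lambda_i(t)\ge0$. Let*
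$$\mathcal E=\max_i\frac{|\hat\tau_i(0)-\tau_i|}{\sqrt{\gamma_1\tau_i}}.$$
*There is $C$, depending only on $h,\theta_0,\theta_1,\theta_2,Q$, such that for all $n$ and $t$,*
$$|v_n(t)-v_n^*(t)|+|d_n(t)-d_n^*(t)|\le C\mathcal E .$$
*If, in addition, all $x_i(0)=0$, $v_0(\cdot)\ge0$ and $C\mathcal E<r$, then no collision occurs, whatever the platoon length.*

*Proof.* Identity (8) still holds, with $V_i(0)\le\mathcal E^2/2$. Hence solutions are global, and the augmented tracking error has $\mathcal L_2$ and $\mathcal L_\infty$ norms at most $C\mathcal E$. The reference model still decouples $e_i$ from $a_{i-1}$, so $b_n=\Gamma b_{n-1}+\tilde a_n$. Now $\tilde\nu_i=s^2\Gamma\tilde\zeta_i$, and
$$v_n-v_n^*=-\sum_{k=1}^n\Gamma^{k-1}\tilde\nu_{n-k+1}.$$
The first two terms are at most $C\mathcal E$. For $k\ge3$, the summand is $G_k''*\tilde\zeta_{n-k+1}$, which is at most $Ck^{-5/4}\mathcal E$ by (6). These bounds are summable. The distance bound follows from $d_n-d_n^*=\tilde e_n+h(v_n-v_n^*)$. Under the additional conditions, $e_n^*\equiv0$ and $v_n^*\ge0$, so $d_n\ge r-C\mathcal E>0$. ∎

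**Remark 4 (Cost of the modification).** The design needs no extra sensing, communication, stored data or excitation. If $r>0$ and the time constants and initial estimates lie in a known compact positive interval, one choice of $\gamma_1$ excludes collisions from equilibrium starts at all lengths, provided the leader does not reverse.

## VI. Conclusions

For the one-parameter adaptive platooning designs of [6], [9] with the recording rules R0–R3, learning transients accumulate at most logarithmically under Assumption 1. The logarithm is attained when destabilizing initial estimates are admitted. Data stored in advance cap it, and one integrator removes it. It remains open whether unbounded growth can occur when every initial estimate is stabilizing, and what the sharp rate is for direct MRAC with several gains. Noise, delays and saturation were not considered.

## References

[1] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Autom. Control*, vol. 41, 1996.

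[2] P. Wijnbergen and B. Besselink, "Existence of decentralized controllers for vehicle platoons: On the role of spacing policies and available measurements," *Syst. Control Lett.*, vol. 145, 2020.

[3] D. Swaroop, J. K. Hedrick, and S. B. Choi, "Direct adaptive longitudinal control of vehicle platoons," *IEEE Trans. Veh. Technol.*, vol. 50, 2001.

[4] Y. A. Harfouch, S. Yuan, and S. Baldi, "An adaptive switched control approach to heterogeneous platooning with intervehicle communication losses," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[5] D. Liu, B. Besselink, S. Baldi, W. Yu, and H. L. Trentelman, "An adaptive disturbance decoupling perspective to longitudinal platooning," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[6] Q. Wen, D. Liu, J. Wang, and S. Baldi, "An adaptive longitudinal platooning design based on concurrent learning," arXiv:2608.06840.

[7] G. Chowdhary and E. Johnson, "Concurrent learning for convergence in adaptive control without persistency of excitation," *Proc. IEEE CDC*, 2010.

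[8] A. Parikh, R. Kamalapurkar, and W. E. Dixon, "Integral concurrent learning: Adaptive control with parameter convergence without PE or state derivatives," arXiv:1512.03464.

[9] Q. Wen, S. Baldi, J. Wang, W. Yu, and D. Liu, "Correct online estimation of the powertrain time constants in adaptive vehicular platooning," arXiv:2608.06835.

[10] T. Berger and B. Besselink, "String stability and guaranteed safety via funnel cruise control for vehicle platoons," 2024.

[11] P. S. Trakas, C. P. Bechlioulis, and T. Berger, "Safe platooning under input constraints with link-wise velocity string stability," arXiv:2610.39964.

[12] "Adaptive control of heterogeneous platoons with guaranteed collision avoidance," arXiv:2508.20493.

[13] B. D. O. Anderson, "Adaptive systems, lack of persistency of excitation and bursting phenomena," *Automatica*, vol. 21, 1985.

[14] M. Krstić, "Invariant manifolds and asymptotic properties of adaptive nonlinear stabilizers," *IEEE Trans. Autom. Control*, vol. 41, 1996.

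[15] B. Fiedler, S. Liebscher, and J. C. Alexander, "Generic Hopf bifurcation from lines of equilibria without parameters: I. Theory," *J. Differential Equations*, vol. 167, 2000.

[16] A. Farnam and A. Sarlette, "About strong string stability of a vehicle chain with time-headway control," arXiv:1810.12610.
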